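# Decoupling Shape and Parameterization in Laplacian Mesh Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A mesh records a shape together with a placement of vertices on it. The graph Laplacian responds to both, and on irregular meshes it need not approximate the Laplace–Beltrami operator. Wang et al. denoise meshes by penalizing this Laplacian and choose the penalty by generalized cross validation (GCV). We ask whether this procedure fits the shape or its parameterization.

We show that the smoother and the selection rule behave differently. On every nonnegatively weighted graph with vertices on a closed $C^2$ surface, the smoother leaves the surface only to second order in the edge lengths, with an absolute constant. On quasi-uniform meshes with $n$ vertices and independent noise, a suitable penalty therefore gives mean squared distance $O(n^{-2/3})$ to the surface. Under isotropic Gaussian noise, no linear filter determined by the connectivity has a better worst-case rate, even on the sphere. GCV misses this rate. Under Gaussian noise its geometric error has exact order $n^{-1/2}$ on the worst quasi-uniform spherical meshes, and $n^{-3/5}$ on ordinary geodesic spheres. A rule that compares shapes restores the rate on all quasi-uniform meshes, up to a logarithm.

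**Keywords:** Denoising, graph Laplacian, tangential drift, generalized cross validation

## 1 Introduction

The graph Laplacian is attractive for denoising because it depends only on the connectivity of a mesh, which noise in the coordinates cannot corrupt. The discrete Laplacian regularization smoothing (DLRS) model of [Wang et al. 2012] uses it for this reason. Their report starts from the distance between points and a surface. It then replaces this by the distance between corresponding vertices, selects the penalty by GCV, and asserts the thin-plate spline rate $n^{-2/3}$ for the vertex error.

There is an obstacle to this rate. If the edges have length about $h$, the spline argument needs the Laplacian of the true positions to be of order $h^2$. Its normal component is that small. Its tangential component, which reflects the placement of the vertices, can be of order $h$. A global smoother mixes vertices with different normals, so it is not evident that the two components stay apart.

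We prove that they do stay apart, with no regularity assumption on the graph. The large component slides the vertices along the surface and does little harm to the shape. GCV, however, counts the sliding as error. It avoids it by smoothing too little, and so leaves noise in the shape.

**Contributions.** Surfaces are closed and $C^2$, and the noise level is fixed.

- **A chain rule on every graph.** DLRS commutes with any function with Lipschitz gradient, up to an explicit error quadratic in the edge lengths (Theorem 1).
- **The geometric rate.** On quasi-uniform meshes DLRS attains $n^{-2/3}$ in mean squared distance to the surface (Theorem 2). Under isotropic Gaussian noise this is the best worst-case rate of any connectivity-based linear filter (Theorem 3).
- **The exact cost of GCV.** Under Gaussian noise GCV loses a power of $n$, even on geodesic spheres. On those meshes the asserted vertex rate fails for every penalty (Theorems 4 and 6).
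- **An automatic replacement.** Under Gaussian noise, a rule with no tuning parameter has Hausdorff error $O((\log n/n)^{1/3})$ on all quasi-uniform meshes (Theorem 5).

## 2 Related Work

### 2.1 Linear mesh smoothing

Taubin [1995] designed linear filters to counter shrinkage. The tangential drift of the graph Laplacian is well known, and Desbrun et al. [1999] and Taubin [2001] change the operator to suppress it. We keep the operator and bound the effect of the drift on the shape.

It is familiar that an average of nearby surface points leaves the surface only to second order. This underlies the proximity conditions of Wallner and Dyn [2005]; see also [García Trillos et al. 2019] on local averaging of point clouds. DLRS has global weights of both signs, and on an arbitrary graph there is no kernel estimate to start from. Theorem 1 needs none. Its first step uses the classical test function for $L^p$ resolvent estimates.

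### 2.2 Regression with graph Laplacians

The rate $n^{-2/3}$ is optimal for regression of a twice differentiable function of two variables [Stone 1982]. For the squared Laplacian penalty in dimension two, García Trillos et al. [2022] obtain squared error $n^{-2/5}$ up to logarithms. Green et al. obtain $n^{-1/2}$ with a first-order penalty [2021a] and $n^{-2/3}$ by spectral projection [2021b]. These results concern neighborhood graphs of growing degree on random samples from a regular density. The second-order ones rely on the graph Laplacian of a smooth function being small. Our meshes are deterministic, have bounded degree, and need not have this property. What replaces it is that the signal is the surface itself.

GCV is due to Craven and Wahba [1979]. Li [1986] proved its optimality for the squared error of ridge estimators, and our Lemma 4.1 is a constant-factor statement of that kind. Our replacement applies the selection principle of Goldenshluger and Lepski [2011] in the Hausdorff metric.

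## 3 Overview

On a quasi-uniform mesh, DLRS with penalty $\lambda$ averages over a radius $r=\lambda^{1/4}n^{-1/2}$ and has variance of order $1/(nr^2)$.

**Shape.** The smoothed surface moves by $O(r^2)$. Balancing $r^4$ against the variance gives $n^{-2/3}$ (Section 4).

**Parameterization.** The vertices can slide by order $r$. GCV then balances $r^2$ against the variance, which gives $n^{-1/2}$ (Section 5). On a geodesic sphere the sliding is concentrated in strips of width $r$, so GCV balances $r^3$ and gives $n^{-3/5}$ (Section 6).

All proofs are in the supplementary material after the references.

## 4 Mesh Denoising without Consistency

### 4.1 The DLRS model and its errors

**Problem formulation.** Let $S\subset\mathbb R^3$ be a compact connected embedded $C^2$ surface without boundary, with outer unit normal $\nu$ and reach $\tau>0$. We know a graph on $n$ vertices and observe
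$$p_i=s_i+\xi_i,\qquad s_i\in S.$$
The $\xi_i$ are independent and centered, with $\mathbb E|\xi_i|^2=\sigma^2>0$. *Gaussian noise* means either of two models:

- normal noise $\xi_i=\varepsilon_i\nu(s_i)$ as in [Wang et al. 2012], with $\varepsilon_i\sim N(0,\sigma^2)$;
- isotropic noise $\xi_i\sim N(0,\sigma^2I_3/3)$.

For an array $x=(x_i)$, put $|x|_2^2=\sum_i|x_i|^2$ and $\|x\|^2=|x|_2^2/n$. Matrices of size $n\times n$ act on each coordinate.

**DLRS model.** For symmetric weights $w_{ij}\ge0$, let $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. Writing $t=\sqrt\lambda$, the estimate is
$$\hat s=A_tp,\qquad A_t=(I+t^2L^2)^{-1}.$$
We put $B_t=I-A_t$ and often omit the subscript.

**Three errors.** The vertex error and the geometric error are
$$\mathcal V(t)=\|\hat s-s\|^2,\qquad \mathcal G(t)=\frac1n\sum_i\operatorname{dist}(\hat s_i,S)^2.$$
For a triangle mesh, let $M(x)$ be the union of its triangles with the vertices placed at $x$. The Hausdorff error is $\mathcal H(t)=d_H(M(\hat s),S)$. Clearly $\mathcal G\le\min(\mathcal V,\mathcal H^2)$.

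**Quasi-uniform meshes.** Let $h=n^{-1/2}$. A closed connected triangulated surface with vertices on $S$ and unit edge weights is *$K$-quasi-uniform* if:

- **(Q1)** $K^{-1}h\,d_G(i,j)\le|s_i-s_j|\le Kh\,d_G(i,j)$ for all $i,j$, where $d_G$ is the graph distance;
- **(Q2)** nearest-point projection maps the mesh to $S$ with odd degree, for example homeomorphically.

No smoothness of the vertex density is assumed. For such meshes, positive constants $c,C$ depend only on $S,K,\sigma$, and $n$ is large in terms of these. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the meshes.

### 4.2 Asymptotic properties

Put $\Gamma_i=\sum_jw_{ij}|s_i-s_j|^2$.

**Theorem 1.** *Take any finite graph with symmetric nonnegative weights and any points $s_i$ of a Euclidean space. Let a real function $F$, vectors $\nu_i$ and a number $\kappa>0$ satisfy*
$$|F(s_i+z)-F(s_i)-\nu_i\cdot z|\le\tfrac\kappa2|z|^2,\qquad|\nu_i-\nu_j|\le\kappa|s_i-s_j|\tag{1}$$
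*for all $i,j,z$. Then, with $F$ applied vertex by vertex,*
$$\|F(A_ts)-A_tF(s)\|\le25\,\kappa t\,\|\Gamma\|\qquad(t>0).\tag{2}$$
*In particular, in the model of Section 4.1 and on any such graph,*
$$\sqrt{\mathbb E\,\mathcal G(t)}\le\frac{25\,t}{\tau}\|\Gamma\|+\sigma\sqrt{\operatorname{tr}(A_t^2)/n}.\tag{3}$$

The classical bias bound is $\|B_ts\|\le\frac t2\|Ls\|$. On the unit sphere, $\Gamma_i/2$ is exactly the normal component of $(Ls)_i$. There, (3) says that for the geometric error the tangential component can be deleted from the classical bound, at the cost of an absolute constant.

The constant 25 cannot be replaced by less than $1/4$. A regular polygon on a great circle has $Ls=\mu s$ and $\Gamma_i=2\mu$, and $A_ts=s/2$ at $t=1/\mu$.

**Theorem 2.** *On a $K$-quasi-uniform mesh, for $1\le t\le n$,*
$$\mathbb E\,\mathcal G(t)\le C\Big(\frac{t^2}{n^2}+\frac1t\Big),\qquad d_H(M(A_ts),S)\le\frac{Ct}{n}.$$
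*Thus $\lambda=n^{4/3}$ gives $\mathbb E\,\mathcal G=O(n^{-2/3})$.*

One might hope that a smoother surface and a better linear filter would improve this rate. Irregularity of the mesh alone prevents it.

**Theorem 3.** *Let the noise be isotropic Gaussian. Take a $K$-quasi-uniform mesh of the unit sphere and any deterministic real $n\times n$ matrix $\Phi$. There is a $2K$-quasi-uniform mesh of the unit sphere, with the same connectivity, on which the estimate $\Phi p$ has expected geometric error at least $cn^{-2/3}$.*

## 5 Choosing the Smoothness Parameter

### 5.1 GCV fits the parameterization

Let $\hat t$ be any minimizer of
$$\mathrm{GCV}(t)=\frac{\|B_tp\|^2}{(\operatorname{tr}B_t/n)^2},$$
extended continuously to $[0,\infty]$, and let $\hat\lambda=\hat t^{\,2}$.

**Theorem 4.** *Let the noise be Gaussian.*

*(a) On every $K$-quasi-uniform mesh, $\mathcal G(\hat t)\le\mathcal V(\hat t)\le Cn^{-1/2}$ with high probability.*

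*(b) For every $K$-quasi-uniform mesh of the unit sphere there is a $2K$-quasi-uniform one with the same connectivity on which $\inf_t\mathbb E\,\mathcal V(t)\asymp n^{-1/2}$ and, with high probability,*
$$\hat\lambda\asymp n,\qquad\mathcal G(\hat t)\asymp n^{-1/2}.$$

In (b), GCV attains the best possible order of vertex error. By Theorem 2, its geometric error exceeds the attainable one by a factor of at least $cn^{1/6}$.

### 5.2 Selection by comparing shapes

We compare the candidate outputs as subsets of space, so that sliding is not penalized.

**Algorithm 1** Selecting the parameter from shapes

**Input:** the points $p$ and the triangulation, with edge set $E$
**Output:** a parameter $\tilde t$ and the mesh $M_{\tilde t}$

1. Set $\hat\sigma^2=\frac1{2|E|}\sum_{ij\in E}|p_i-p_j|^2$ and $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$.
2. For $t\in\mathcal T$, compute $M_t=M(A_tp)$ and $\eta(t)=3\hat\sigma\sqrt{\log n\,\max_i(A_t^2)_{ii}}$.
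3. Choose $\tilde t\in\mathcal T$ to minimize
$$\mathcal C(t)=\max_{u\in\mathcal T,\,u\le t}\big[d_H(M_t,M_u)-2\eta(u)\big]_++2\eta(t).$$

**Theorem 5.** *Let the noise be Gaussian and the mesh $K$-quasi-uniform. Put $\beta(t)=\max_{u\in\mathcal T,\,u\le t}d_H(M(A_us),S)$. With high probability,*
$$\mathcal H(\tilde t)\le5\min_{t\in\mathcal T}\big(\beta(t)+\eta(t)\big)\le C(\log n/n)^{1/3}.$$

## 6 Results on Geodesic Spheres

The meshes of Theorem 4(b) are constructed for the purpose, but the effect also occurs on a standard model. Divide each face of a regular icosahedron into $\ell^2$ equilateral triangles and project the vertices radially onto the unit sphere. This *geodesic sphere* has $n=10\ell^2+2$ vertices. Radial projection is a bi-Lipschitz homeomorphism, so these meshes are quasi-uniform with a fixed $K$.

**Theorem 6.** *On geodesic spheres with Gaussian noise,*
$$\inf_t\mathbb E\,\mathcal V(t)\asymp n^{-3/5},\qquad\inf_t\mathbb E\,\mathcal G(t)\le Cn^{-5/7}.$$
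*With high probability, $\hat\lambda\asymp n^{6/5}$ and $\mathcal G(\hat t)\asymp n^{-3/5}$.*

The cause is the thirty edges of the icosahedron. The parameterization has creases along them, although the surface has none.

**Comparisons.** The rates are as follows.

| Quantity | Geodesic spheres | Meshes of Theorem 4(b) |
|---|---|---|
| $\mathbb E\mathcal V$, best parameter | $\asymp n^{-3/5}$ | $\asymp n^{-1/2}$ |
| $\mathcal G$, GCV | $\asymp n^{-3/5}$ | $\asymp n^{-1/2}$ |
| $\mathbb E\mathcal G$, best parameter | $O(n^{-5/7})$ | $O(n^{-2/3})$ |
| $\mathcal G$ and $\mathcal H^2$, Algorithm 1 | $O((\log n/n)^{2/3})$ | $O((\log n/n)^{2/3})$ |

Theorem 1.8 in the supplement of [Wang et al. 2012] states the vertex rate $n^{-2/3}$ for a penalty matrix derived from a Sobolev seminorm. Their Section 4 applies it to the graph Laplacian of a quasi-uniform sample. The first row shows that this application fails. Theorem 2 shows that the rate does hold for the geometric error.

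**Limitations.** We treat smooth surfaces with correct connectivity, and we do not analyze the recovery of sharp features. Theorem 3 does not cover nonlinear methods or weights computed from the noisy positions. The comparisons are asymptotic, and we report no numerical experiments.

## 7 Conclusion and Future Work

On quasi-uniform meshes, DLRS recovers a $C^2$ shape at the spline rate even when its Laplacian is inconsistent. It need not recover the vertices at that rate, and tuning it for the vertices can spoil the shape.

**Future work.** The $\ell_1$ weights of Wang et al. depend on the full vector $(L\hat s)_i$, including its tangential part. It would be useful to know whether they favor the seams of a mesh as they favor true creases. We also leave open whether a data-driven parameter can attain $(1+o(1))\inf_t\mathcal G(t)$.

## References

COMBES, J.-M., AND THOMAS, L. 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys. 34*.

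CRAVEN, P., AND WAHBA, G. 1979. Smoothing noisy data with spline functions. *Numer. Math. 31*.

DESBRUN, M., MEYER, M., SCHRÖDER, P., AND BARR, A. 1999. Implicit fairing of irregular meshes using diffusion and curvature flow. *Proc. SIGGRAPH*.

FEDERER, H. 1959. Curvature measures. *Trans. Amer. Math. Soc. 93*.

GARCÍA TRILLOS, N., MURRAY, R., AND THORPE, M. 2022. Rates of convergence for regression with the graph poly-Laplacian. arXiv:2209.02305.

GARCÍA TRILLOS, N., SANZ-ALONSO, D., AND YANG, R. 2019. Local regularization of noisy point clouds: improved global geometric estimates and data analysis. arXiv:1904.03335.

GOLDENSHLUGER, A., AND LEPSKI, O. 2011. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist. 39*.

GREEN, A., BALAKRISHNAN, S., AND TIBSHIRANI, R. J. 2021a. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

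GREEN, A., BALAKRISHNAN, S., AND TIBSHIRANI, R. J. 2021b. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

LI, K.-C. 1986. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist. 14*.

NASH, J. 1958. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math. 80*.

RUDELSON, M., AND VERSHYNIN, R. 2013. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab. 18*.

STONE, C. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist. 10*.

TAUBIN, G. 1995. Curve and surface smoothing without shrinkage. *Proc. ICCV*.

TAUBIN, G. 2001. Linear anisotropic mesh filtering. IBM Research Report RC22213.

WALLNER, J., AND DYN, N. 2005. Convergence and $C^1$ analysis of subdivision schemes on manifolds by proximity. *Comput. Aided Geom. Design 22*.

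WANG, R., YANG, Z., LIU, L., DENG, J., AND CHEN, F. 2012. Decoupling noises and features via weighted $\ell_1$-analysis compressed sensing. Technical Report GCL-2012-03, University of Science and Technology of China.

---

# Supplementary Material

## 1 Proof of Theorem 1

We begin with a standard fact about the reach.

**Proposition 1.1.** *Let $F_S$ be the signed distance to $S$, positive outside. For $x,y\in S$ and $z\in\mathbb R^3$,*
$$|F_S(x+z)-\nu(x)\cdot z|\le\frac{|z|^2}{2\tau},\qquad|\nu(x)-\nu(y)|\le\frac{|x-y|}{\tau}.$$

*Proof.* The open balls of radius $\tau$ centered at $x+\tau\nu(x)$ and $x-\tau\nu(x)$ lie outside and inside $S$, respectively [Federer 1959]. Hence
$$\tau-|z-\tau\nu(x)|\le F_S(x+z)\le|z+\tau\nu(x)|-\tau.$$
The first claim follows from $\sqrt{\tau^2+a}\le\tau+a/(2\tau)$.

Inner and outer balls are disjoint, so $|\tau(\nu(x)+\nu(y))\pm(x-y)|\ge2\tau$. Adding the squares of these two inequalities gives the second claim. ∎

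### 1.1 Edge notation

Orient each edge $ij$, and put $\partial x=x_i-x_j$ and $\{x\}=(x_i+x_j)/2$. Then
$$\partial(xy)=\{x\}\partial y+\{y\}\partial x,\qquad|\{x\}|^2\le\{|x|^2\}.$$
Let $\sum_E$ denote summation over edges with weights $w_{ij}$. For complex arrays, put
$$\langle x,y\rangle=\sum_ix_i\cdot\bar y_i,\qquad\mathcal E(x,y)=\langle Lx,y\rangle=\sum_E\partial x\cdot\partial\bar y.$$
With $g=|\Gamma|_2$, every vertex function $a\ge0$ satisfies
$$\sum_E\{a\}|\partial s|^2=\tfrac12\sum_ia_i\Gamma_i\le\tfrac12|a|_2\,g.\tag{4}$$

### 1.2 Proof of the theorem

Dividing $F$ and $\nu_i$ by $\kappa$, assume $\kappa=1$. Let $R=(I+\mathrm itL)^{-1}$, so that $\operatorname{Re}R=A$. Put
$$f=F(s),\qquad v=s-Rs,\qquad v^f=f-Rf,\qquad\zeta_i=\nu_i\cdot v_i-v^f_i.$$
Let $Z=|\zeta|_2$ and $V=(\sum_i|v_i|^4)^{1/2}$. Since $As=s-\operatorname{Re}v$ and $Af=f-\operatorname{Re}v^f$, condition (1) gives
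$$|F(As)-Af|_2\le Z+V/2.\tag{5}$$
For every test array $\phi$,
$$\langle v,\phi\rangle+\mathrm it\,\mathcal E(v,\phi)=\mathrm it\,\mathcal E(s,\phi).\tag{6}$$
The same equation holds with $(v^f,f)$ in place of $(v,s)$. If $a$ is a real vertex function, the imaginary part of (6) with $\phi=av$ gives
$$\operatorname{Re}\mathcal E(v,av)=\operatorname{Re}\mathcal E(s,av).\tag{7}$$

**Step 1: the displacement.** Put
$$X=\sum_E\{|v|^2\}|\partial v|^2,\qquad Y=\sum_E\{|v|^2\}|\partial s|^2\le Vg/2,$$
where we used (4). Take $\phi=|v|^2v$. Since $\partial|v|^2=2\operatorname{Re}(\partial v\cdot\{\bar v\})$, we have
$$\operatorname{Re}(\partial v\cdot\partial\bar\phi)=\{|v|^2\}|\partial v|^2+\tfrac12(\partial|v|^2)^2,\qquad|\partial\phi|\le3\{|v|^2\}|\partial v|.$$
Thus (7) gives $X\le3\sqrt{XY}$, so $X\le9Y$. Then (6) gives
$$V^2\le t\big(3X+3\sqrt{XY}\big)\le36tY\le18tVg.$$
Therefore
$$V\le18tg,\qquad\sqrt Y\le3\sqrt t\,g,\qquad\sqrt X\le9\sqrt t\,g.\tag{8}$$

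**Step 2: an energy weighted by $|\zeta|$.** Put
$$W=\sum_E\{|\zeta|\}|\partial v|^2,\qquad D=\mathcal E(\zeta,\zeta)^{1/2}.$$
Use (7) with $a=|\zeta|$. The product rule, the inequality $|\partial|\zeta||\le|\partial\zeta|$, Cauchy–Schwarz and (4) give
$$W\le\sqrt{WZg/2}+(\sqrt X+\sqrt Y)D.$$
Since $\sqrt{WZg/2}\le W/2+Zg/4$, (8) yields
$$W\le Zg/2+24\sqrt t\,gD.\tag{9}$$

**Step 3: the equation for $\zeta$.** Test the equation for $v$ with $\zeta\nu$, test the equation for $v^f$ with $\zeta$, and subtract. Using $\partial\zeta=\{\nu\}\cdot\partial v+\{v\}\cdot\partial\nu-\partial v^f$, we obtain
$$Z^2+\mathrm itD^2=\mathrm it\big(\langle\nu\cdot Ls-Lf,\zeta\rangle-J\big),$$
where
$$J=\sum_E\Big(\{\bar\zeta\}\,\partial v\cdot\partial\nu-(\{v\}\cdot\partial\nu)\,\partial\bar\zeta\Big).$$
By (1), $|\nu_i\cdot(Ls)_i-(Lf)_i|\le\Gamma_i/2$, so the inner product has modulus at most $Zg/2$. Also $|\partial\nu|\le|\partial s|$, so (4), (8) and (9) give
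$$|J|\le\sqrt{WZg/2}+\sqrt Y\,D\le Zg/2+15\sqrt t\,gD.$$
Let $Q=|Z^2+\mathrm itD^2|^{1/2}$. Both $Z$ and $\sqrt tD$ are at most $Q$. Hence $Q^2\le16tgQ$, and $Z\le16tg$. Together with (5) and (8), this proves (2).

For (3), take $F=F_S$, $\nu_i=\nu(s_i)$ and $\kappa=1/\tau$, so that $F(s)=0$. The distance to $S$ is 1-Lipschitz, and $\mathbb E\|A\xi\|^2=\sigma^2\operatorname{tr}(A^2)/n$. Minkowski's inequality finishes the proof. ∎

## 2 Proof of Theorem 2

From now on the mesh is quasi-uniform, $\nu_i=\nu(s_i)$, and $r=\sqrt{t/n}$. By (Q1) the vertices are $h/K$-separated. By (Q2) every point of $S$ is within $2Kh$ of a vertex. Comparing areas gives, for $x\in S$,
$$\#\{j:|s_j-x|\le\rho\}\ \begin{cases}\le Cn\rho^2,&\rho\ge h,\\ \ge cn\rho^2,&4Kh\le\rho\le1.\end{cases}\tag{10}$$
In particular the degrees are bounded and $\Gamma_i\le C/n$.

The next two lemmas use the methods of Nash [1958] and of Combes and Thomas [1973], respectively.

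**Lemma 2.1.** *For $1\le t\le n$, we have $(A^2)_{ii}\le A_{ii}\le C/t$.*

*Proof.* Nash's planar inequality, applied in finitely many charts, gives
$$\Big(\int_Su^2\Big)^2\le C\int_S\big(|\nabla u|^2+u^2\big)\,\Big(\int_S|u|\Big)^2.$$
Normalize the functions $(1-|x-s_j|/(4Kh))_+$ to a partition of unity $\chi_j$. Before normalization their sum lies in $[1/2,C]$. For $f\ge0$, put $u=\sum_jf_j\chi_j$. Then
$$\int_S u\le Ch^2\sum_jf_j,\qquad\int_S u^2\asymp h^2|f|_2^2,\qquad\int_S|\nabla u|^2\le C\mathcal E(f,f).$$
The last bound holds because $\sum_j\nabla\chi_j=0$, $|\nabla\chi_j|\le C/h$, and overlapping supports belong to vertices at bounded graph distance.

Apply this to $f=e^{-aL/2}\delta_i$, which is nonnegative with sum one. The nonincreasing function $y(a)=|f|_2^2=(e^{-aL})_{ii}$ satisfies $y^2\le C(-y'+y/n)$. So $z=e^{-a/n}y$ satisfies $z'\le-z^2/C$. This gives $y(a)\le C/a$ for $a\le n$, and hence $y(a)\le C(1/a+1/n)$ for all $a>0$.

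Finally, $(1+x^2)^{-1}\le2(1+x)^{-2}$ for $x\ge0$, so
$$A_{ii}\le2\int_0^\infty ae^{-a}y(at)\,da\le C/t.$$
The first inequality of the lemma follows from $0\le A\le I$. ∎

**Lemma 2.2.** *For $1\le t\le n$ and $0\le k\le4$,*
$$\sum_j|A_{ij}|\,|s_j-s_i|^k\le Cr^k,\qquad\sum_jA_{ij}^2|s_j-s_i|^2\le\frac{Cr^2}{t},\qquad\sum_jA_{ij}^2\ge\frac ct.$$

*Proof.* Let $u=R\delta_i$. Then $A_{ij}=\operatorname{Re}u_j$ and $|u|_2^2=A_{ii}$. For $0<\gamma\le1$, put $\omega_j=e^{\gamma|s_j-s_i|/r}-1$. Since $\omega_i=0$,
$$|\omega u|_2^2+\mathrm it\,\mathcal E(u,\omega^2u)=0.$$
Let $X=\sum_E\{\omega^2\}|\partial u|^2$ and $Y=\sum_E|\partial\omega|^2\{|u|^2\}$. The product rule gives $|\mathcal E(u,\omega^2u)-X|\le2\sqrt{XY}$. As $\mathcal E(u,\omega^2u)$ is purely imaginary, we get $X\le4Y$ and then $|\omega u|_2^2\le4tY$.

On each edge, $|\partial\omega|\le C\gamma(h/r)(1+\omega_j)$ for either endpoint $j$. Since $th^2=r^2$, it follows that $|\omega u|_2\le C\gamma|(1+\omega)u|_2$. Fix $\gamma$ with $C\gamma\le1/2$. Then
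$$\sum_jA_{ij}^2e^{2\gamma|s_j-s_i|/r}\le4A_{ii}\le C/t.$$
This proves the second claim. The first follows by Cauchy–Schwarz, because (10) gives
$$\sum_j|s_j-s_i|^{2k}e^{-2\gamma|s_j-s_i|/r}\le Ctr^{2k}.$$

For the third claim, note that $\sum_jA_{ij}=1$. By the first claim, the vertices outside a ball of radius $C'r$ about $s_i$ carry absolute mass at most $1/2$ when $C'$ is large. That ball contains at most $Ct$ vertices, and Cauchy–Schwarz applies again. ∎

**Proof of the theorem.** The bound on $\mathbb E\mathcal G$ follows from (3) and Lemma 2.1.

Let $y$ lie in a triangle of $M(As)$ incident to vertex $i$. Then $y=\sum_ja_js_j$, where $a$ is a convex combination of the rows of $A$ at $i$ and two neighbors. So $\sum_ja_j=1$ and $\sum_j|a_j||s_j-s_i|^k\le Cr^k$ for $k=1,2$. Proposition 1.1 gives $|\nu_i\cdot(s_j-s_i)|\le|s_j-s_i|^2/(2\tau)$. Hence
$$|y-s_i|\le Cr,\qquad|\nu_i\cdot(y-s_i)|\le Cr^2.\tag{11}$$
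By the same proposition, $\operatorname{dist}(y,S)\le Cr^2$.

If $r$ is below a small constant, the linear homotopy from $M(s)$ to $M(As)$ stays at distance less than $\tau$ from $S$. The projection of the smoothed mesh then has odd degree and is onto. So every point of $S$ is within $Cr^2$ of $M(As)$. For larger $r$ the bound is trivial, since both sets are bounded. ∎

## 3 Proof of Theorem 3

### 3.1 Sliding the vertices

Let $S$ be the unit sphere and $8Kh\le\rho\le1/2$. Choose a maximal $2\rho$-separated set of centers $c_a\in S$; there are $\asymp\rho^{-2}$ of them. Choose unit axes $e_a\perp c_a$, and put $\psi_a(x)=\frac18(\rho-|x-c_a|)_+$.

For signs $\theta=(\theta_a)$, let $T_\theta$ rotate each point $x$ of the cap $|x-c_a|<\rho$ about $e_a$ through the angle $\theta_a\psi_a(x)$. It fixes all other points.

**Lemma 3.1.** *The mesh with vertices $T_\theta s_i$ is $2K$-quasi-uniform. Moreover,*
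$$T_\theta x=x+q(x)+\sum_a\theta_a\phi_a(x),$$
*where $q,\phi_a$ do not depend on $\theta$, $\phi_a$ is supported in cap $a$, $|\phi_a|\le\rho$, $|q|\le\rho^2$ and $q(x)\cdot x\le0$. If $|x-c_a|\le\rho/2$, then $|\phi_a(x)|\ge c\rho$ and $q(x)\cdot x\le-c\rho^2$.*

*Proof.* The displacement due to one cap has Lipschitz constant at most $(1+\rho)/8\le1/4$. A pair of points involves at most two caps, so $T_\theta-\mathrm{id}$ is $\frac12$-Lipschitz. This gives (Q1). Vertices move by at most $\rho$, so a linear homotopy preserves (Q2).

On cap $a$, the rotation formula gives
$$\phi_a(x)=\sin\psi_a(x)\;e_a\times x,\qquad q(x)=-(1-\cos\psi_a(x))\big(x-(e_a\cdot x)e_a\big).$$
The remaining bounds follow because $|e_a\cdot x|\le1/2$ there. ∎

### 3.2 Proof of the theorem

Take $\rho=n^{-1/6}$. Let $T=OT_\theta O^{-1}$, with independent uniform signs and an independent uniform rotation $O$. The field $\mathbb ETx-x$ is rotation equivariant, so it equals $-\alpha x$. Here $\alpha$ is the spherical mean of $-q(x)\cdot x$, and thus $\alpha\ge c\rho^2$.

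Fix a row $w$ of $\Phi$. Let $R_0$ be the expected squared distance from the corresponding output vertex to $S$ for the original mesh. Let $R_1$ be the same quantity for the random mesh $Ts$. It suffices to show $R_0+R_1\ge c\rho^4$. Averaging over the rows then shows that the original mesh, or some realization of $Ts$, has the required error. Let $\delta>0$ be a small constant.

*Case 1: $|w|_2^2\ge\delta\rho^4$.* For a standard Gaussian vector $Z\in\mathbb R^3$, the function $a\mapsto\operatorname{Var}|(a,0,0)+Z|$ is continuous and positive on $[0,\infty)$ and tends to 1. It is therefore bounded below. The output vertex is Gaussian with covariance $\sigma^2|w|_2^2I_3/3$, so $R_0\ge c\delta\rho^4$.

*Case 2: $|w|_2^2<\delta\rho^4$.* Put $y=\sum_jw_js_j$ and $z=\sum_jw_j(Ts_j-s_j)$. Then $\mathbb Ez=-\alpha y$. Conditionally on $O$, orthogonality of the signs, Cauchy–Schwarz and (10) give
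$$\mathbb E|z|^2\le n\rho^4|w|_2^2+Cn\rho^2\cdot\rho^2|w|_2^2\le C\delta\rho^2.$$
Let $Q_0,Q_1$ be the expected squared norms of the output vertex in the two settings. Then
$$Q_0=|y|^2+\sigma^2|w|_2^2,\qquad Q_0-Q_1=2\alpha|y|^2-\mathbb E|z|^2,\qquad|Q_k-1|\le2\sqrt{R_k}+R_k.$$
We may assume $R_0+R_1\le\rho^4$, and then $|y|^2\ge1/2$ for large $n$. For small $\delta$ it follows that
$$c\rho^2\le Q_0-Q_1\le3\big(\sqrt{R_0}+\sqrt{R_1}\big).\qquad∎$$

## 4 Proof of Theorem 4

We use the Hanson–Wright inequality [Rudelson and Vershynin 2013]. For a standard Gaussian vector $Z$, a symmetric matrix $Q$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|Z^TQZ-\operatorname{tr}Q|\le C\big(\|Q\|_F\sqrt x+\|Q\|_{\rm op}\,x\big).\tag{12}$$
In both noise models, $\xi\in\mathbb R^{3n}$ has covariance at most $\sigma^2I$, and $\|\xi\|\le2\sigma$ with high probability.

**Lemma 4.1.** *With high probability, for all $t\in[C,n]$,*
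$$\|B_{\hat t}s\|^2+\frac1{1+\hat t}\le C\Big(\|B_ts\|^2+\frac1t+\frac{\log n}n\Big).$$

*Proof.* Put $U=nB/\operatorname{tr}B$, so that $\mathrm{GCV}=\|Up\|^2$ and $\operatorname{tr}U=n$. Define
$$m(t)=\tfrac1n\operatorname{tr}(U-I)^2,\qquad\Psi(t)=\|Us\|^2+\sigma^2m(t).$$

*Deterministic bounds.* The eigenvalues $\mu$ of $L$ are at most $C$ and have mean at least 1. Hence $\operatorname{tr}B/n\ge ct^2/(1+t^2)$. The eigenvalue of $U$ belonging to $\mu$ is therefore at most
$$C\min\{1,(1+t^2)\mu^2\}.\tag{13}$$

Next, at least $cnx$ eigenvalues of $L$ lie in $[0,x]$, for $0\le x\le1$. To see this, let $Ch\le\rho\le1$ and take at least $c\rho^{-2}$ points $x_a\in S$ that are $4\rho$-separated. The functions $j\mapsto(\rho-|s_j-x_a|)_+$ have disjoint, nonadjacent supports. By (10) their Rayleigh quotients are at most $C/(n\rho^2)$. The min–max principle proves the claim for $C/n\le x\le c$. The zero eigenvalue and monotonicity cover the other values of $x$.

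By (13), $U$ thus has at least $cn/(1+t)$ eigenvalues below $1/2$. Also $\|Us\|\ge\|Bs\|$. So, for all $t$,
$$\Psi(t)\ge\|Bs\|^2+\frac c{1+t}.\tag{14}$$
For $C\le t\le n$, Lemma 2.1 gives $\operatorname{tr}B\ge n/2$ and $m(t)\le4\operatorname{tr}(A^2)/n$. So in that range
$$\Psi(t)\le4\|Bs\|^2+C/t.\tag{15}$$

*Concentration.* We have
$$\mathrm{GCV}(t)-\|\xi\|^2=\|Us\|^2+\tfrac2n\langle U^2s,\xi\rangle+\tfrac1n\langle(U^2-I)\xi,\xi\rangle.$$
The last term has mean $\sigma^2m(t)$, because $\operatorname{tr}U=n$. By (13), $\|U\|_{\rm op}\le C$ and $\|U^2-I\|_F^2\le Cnm(t)$. Apply the Gaussian tail bound and (12) with $x=7\log n$. For fixed $t$, outside an event of probability $O(n^{-7})$,
$$\big|\mathrm{GCV}(t)-\|\xi\|^2-\Psi(t)\big|\le C\sqrt{\frac{\Psi(t)\log n}{n}}+\frac{C\log n}n\le\frac{\Psi(t)}2+\frac{C\log n}n.\tag{16}$$

To make this uniform, use the parameter $u=t^2/(1+t^2)\in[0,1]$. The nonzero eigenvalues of $U$ are proportional to $\mu^2/(1-u+u\mu^2)$. Nonzero Laplacian eigenvalues of a connected unweighted graph are at least $n^{-2}$. Logarithmic differentiation and (13) therefore show that $U$ is $Cn^4$-Lipschitz in $u$. A union bound over a grid of spacing $n^{-6}$ gives the final bound in (16) for all $t\in[0,\infty]$, with high probability.

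Consequently $\Psi(\hat t)\le3\Psi(t)+C\log n/n$. Now use (14) and (15). ∎

**Lemma 4.2.** *With high probability, simultaneously for $n^{2/5}\le t\le n^{5/8}$,*
$$\|A_t\xi\|^2\asymp1/t,\qquad\mathcal G(t)\asymp1/t.$$

*Proof.* Both noise models satisfy $\mathbb E(\nu_i\cdot\xi_j)^2\ge\sigma^2(1/3-|\nu_i-\nu_j|^2)$. Since $r\to0$, Proposition 1.1 and Lemmas 2.1 and 2.2 show that $\|\nu\cdot A\xi\|^2$ and $\|A\xi\|^2$ have means of order $1/t$.

Both are nonnegative quadratic forms in a standard Gaussian vector, with operator norm at most $\sigma^2/n$. Their squared Frobenius norms are thus at most $C/(nt)$. By (12) with $x=7\log n$, their deviations are $o(1/t)$. Gaussian tails also give $\max_i|(A\xi)_i|^2\le C\log n/t$. These estimates hold simultaneously on a grid in $t$ of spacing $n^{-2}$. They extend to the interval because $\|dA/dt\|_{\rm op}\le1$ there.

Finally, Proposition 1.1 and (11) give
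$$|F_S(\hat s_i)-\nu_i\cdot(A\xi)_i|\le C\Big(\frac tn+\frac{\log n}t\Big)=o(t^{-1/2}),$$
uniformly in $i$ and $t$. ∎

**Proof of (a).** Since $B^2\le tL$, we have $\|B_ts\|^2\le t\,\mathcal E(s,s)/n\le Ct/n$. Lemma 4.1 with $t=\sqrt n$ gives, with high probability,
$$\hat t\ge t_1:=c\sqrt n,\qquad\|B_{\hat t}s\|^2\le C_*n^{-1/2}.\tag{17}$$
The norm $\|A_t\xi\|$ is nonincreasing in $t$. So $\|A_{\hat t}\xi\|^2\le C/t_1$ by Lemma 4.2, and (a) follows.

**Proof of (b).** Use Lemma 3.1 with $\rho=\Lambda n^{-1/4}$, and put $t_0=C_1n\rho^2$. The constants $C_1$ and $\Lambda$ are chosen below, in that order.

Regard each $\phi_a$ as an array on the vertices. These arrays are orthogonal in $\mathbb R^{3n}$, and $|\phi_a|_2^2\asymp n\rho^4$ by (10). For uniform signs,
$$\begin{aligned}\mathbb E_\theta|B_{t_0}T_\theta s|_2^2&\ge\sum_a|B_{t_0}\phi_a|_2^2\ge\sum_a\big(|\phi_a|_2^2-2\langle A_{t_0}\phi_a,\phi_a\rangle\big)\\&\ge cn\rho^2-Cn\rho^4\operatorname{tr}A_{t_0}\ge(c-C/C_1)\,n\rho^2.\end{aligned}$$
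Fix $C_1$ large. Some mesh $s'=T_\theta s$ then satisfies $\|B_{t_0}s'\|^2\ge c\Lambda^2n^{-1/2}$, with $c$ independent of $\Lambda$. Fix $\Lambda$ so that $c\Lambda^2$ exceeds the constant $C_*$ of (17) for $2K$-quasi-uniform meshes.

Since $\|B_ts'\|$ is nondecreasing, (17) forces $t_1\le\hat t\le t_0$ on this mesh. So $\hat t\asymp\sqrt n$, and Lemma 4.2 gives $\mathcal G(\hat t)\asymp n^{-1/2}$.

Lastly,
$$\mathbb E\,\mathcal V(t)=\|B_ts'\|^2+\sigma^2\operatorname{tr}(A_t^2)/n.\tag{18}$$
The first term is nondecreasing and the second nonincreasing. Both are of order $n^{-1/2}$ at $t_0$, so the infimum has that order. ∎

## 5 Proof of Theorem 5

The estimate $\hat\sigma^2$ has mean $\sigma^2+O(h^2)$. Its variance is $O(1/n)$, because the degrees are bounded. Hence $2\sigma/3\le\hat\sigma\le2\sigma$ with high probability.

A centered Gaussian vector $X\in\mathbb R^3$ satisfies $\mathbb P\big(|X|^2>4\log n\cdot\mathbb E|X|^2\big)\le6n^{-2}$, as one sees in its principal axes. A union bound shows that, with high probability, $\max_i|(A_t\xi)_i|\le\eta(t)$ for all $t\in\mathcal T$. On this event,
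$$\mathcal H(t)\le\beta(t)+\eta(t).$$

The function $\beta$ is nondecreasing and $\eta$ is nonincreasing. So $d_H(M_t,M_u)\le2\beta(t)+2\eta(u)$ for $u\le t$, which gives $\mathcal C(t)\le2\beta(t)+2\eta(t)$. By the definition of $\mathcal C$, also $d_H(M_t,M_u)\le\mathcal C(t)+\mathcal C(u)$ for all $t,u\in\mathcal T$. Therefore
$$\mathcal H(\tilde t)\le2\,\mathcal C(t)+\mathcal H(t)\le5\big(\beta(t)+\eta(t)\big).$$
By Theorem 2 and Lemma 2.1, the right side is at most $C\big(t/n+\sqrt{\log n/t}\big)$. Take $t\asymp n^{2/3}(\log n)^{1/3}$. ∎

## 6 Proof of Theorem 6

Give the icosahedron unit edges and center it at the origin. Write $\pi(x)=x/|x|$ and $s_i=\pi(x_i)$. One face, or two adjacent faces unfolded into a rhombus, carries a triangular lattice of spacing $1/\ell\asymp h$.

Let $\varphi$ be smooth, with support at distance more than $2/\ell$ from the boundary of this region, and extend it by zero. On such functions, $-L$ is a sum of three second differences. Hence
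$$|L^k\varphi|\le Ch^{2k}\sup|D^{2k}\varphi|\quad(k=1,2),\qquad L\varphi=-\frac3{2\ell^2}\Delta\varphi+O\big(h^4\sup|D^4\varphi|\big).\tag{19}$$

**Lemma 6.1.** *For $1\le t\le n$, we have $\|Bs\|^2\le Cr^3$ and $\|F_S(As)\|^2\le Cr^5$.*

*Proof.* Let $x_i$ have distance $\delta$ from the boundary of its face. Let $f$ be either a coordinate of $\pi-s_i$, with $k=1$, or $\nu_i\cdot(\pi-s_i)$, with $k=2$. In each case $f$ vanishes to order at least $k$ at $x_i$. We claim that
$$|(Bf)_i|\le Cr^k\min(1,r/\delta)^{4-k}.\tag{20}$$
If $\delta\le C_0r$, for a large constant $C_0$, this follows from (11).

Otherwise take a smooth cutoff $\chi$ on the face that equals one within $\delta/4$ of $x_i$ and zero beyond $\delta/2$. Choose it with $|D^j\chi|\le C\delta^{-j}$ for $j\le4$. Then $|D^4(\chi f)|\le C\delta^{k-4}$. From $B=t^2AL^2$, (19) and Lemma 2.2,
$$|(B(\chi f))_i|\le Cr^4\delta^{k-4}.$$
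At every vertex $j$ we also have $|(1-\chi_j)f_j|\le C\delta^{k-4}|s_j-s_i|^4$. Lemma 2.2 therefore gives the same bound for $(B((1-\chi)f))_i$. This proves (20).

Since $B$ annihilates constants, (20) and Proposition 1.1 yield
$$|(Bs)_i|\le Cr\min(1,r/\delta)^3,\qquad|F_S((As)_i)|\le Cr^2\min(1,r/\delta)^2.$$
At most $Cn2^jr$ vertices have $\delta\le2^jr$. Summing the squares over these dyadic strips proves the lemma. ∎

**Lemma 6.2.** *For $C\le t\le cn$, we have $\|Bs\|^2\ge cr^3$.*

*Proof.* Let $ab$ be an edge of the icosahedron, and let $a',b'$ be the opposite corners of its two faces. At a lattice vertex interior to $ab$, the six edge vectors sum to $2z/\ell$, where $z=a'+b'-a-b$. We have $z\ne0$ because the faces are not coplanar. Taylor expansion gives
$$(Ls)_i=-\tfrac2\ell D\pi(x_i)z+O(h^2).$$
The kernel of $D\pi(x)$ is $\mathbb Rx$, so $D\pi(x)z$ vanishes at no more than one point of $ab$. Hence there are a closed interval $\mathcal I$ interior to $ab$ and a unit vector $e$, both independent of $n$, with the following property. For $f=e\cdot s$,
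$$ch\le(Lf)_i\le Ch\qquad(x_i\in\mathcal I).$$
At vertices interior to a face the six edge vectors sum to zero, so there $|(Lf)_i|\le Ch^2$.

Unfold the two faces with $ab$ on the $x$-axis, and put $\varphi(x,y)=\chi(x)\psi(y/r)$. Here $\chi\ge0$ is a fixed nonzero smooth function supported in $\mathcal I$. The function $\psi$ is smooth and supported in $(-1,1)$, with $\psi(0)=0$ and $\psi''(0)=-1$. By (19), $|L\varphi|\le C/t$ everywhere, and on $ab$,
$$L\varphi=\frac{3\chi}{2\ell^2r^2}+O(t^{-2}).$$

The vertices on $ab$ therefore contribute at least $c/t-C/t^2$ to $\langle Lf,L\varphi\rangle$. The other $O(nr)$ vertices in the support of $L\varphi$ contribute $O(r/t)$. Thus $\langle Lf,L\varphi\rangle\ge c/t$ when $t$ is large and $r$ is small.

Now $B(L^2+t^{-2}I)=L^2$, and (19) gives $|(L^2+t^{-2}I)\varphi|_2\le Ct^{-2}\sqrt{nr}$. Consequently
$$\frac ct\le\langle Bf,(L^2+t^{-2}I)\varphi\rangle\le C\,|Bs|_2\,t^{-2}\sqrt{nr}.$$
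Since $t=nr^2$, this says $\|Bs\|\ge cr^{3/2}$. ∎

**Proof of the theorem.** The two lemmas give $\|B_ts\|^2\asymp(t/n)^{3/2}$ for $C\le t\le cn$. At $t=n^{3/5}$, both terms of (18), with $s$ in place of $s'$, have order $n^{-3/5}$. By their monotonicity, so does $\inf_t\mathbb E\mathcal V(t)$.

Lemma 4.1 at the same $t$ gives $\hat t\ge cn^{3/5}$ and $\|B_{\hat t}s\|^2\le Cn^{-3/5}$ with high probability. Lemma 6.2 and monotonicity then give $\hat t\le Cn^{3/5}$. Hence $\hat\lambda\asymp n^{6/5}$, and $\mathcal G(\hat t)\asymp n^{-3/5}$ by Lemma 4.2.

Finally, Lemmas 6.1 and 2.1 give $\mathbb E\mathcal G(t)\le C\big((t/n)^{5/2}+1/t\big)$. At $t=n^{5/7}$ this is $O(n^{-5/7})$. ∎
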